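# Plane rotations for low rank orthogonal approximation of symmetric tensors and their locality gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we ask how far from optimal a rank-$p$ orthogonal approximation of a $d$-th order symmetric tensor can be if no single plane rotation improves it. For the coordinate planes used by Jacobi-type algorithms, the loss is unbounded. We prove that, if all planes are allowed, the approximation captures at least a fraction $1/(150d^2)$ of the optimal squared norm, for every tensor, dimension and rank. The worst-case loss is of exact order $\min\{d^2,p\}$, and we also determine it for rotations of subspaces of any dimension. As consequences, we extend Banach's symmetry theorem to every rank, up to a factor polynomial in $d$, and find the order of the best rank-$p$ orthogonal approximation ratio.

## 1 Introduction

Orthogonal approximation of symmetric tensors is a basic tool in signal processing, in particular in *Independent Component Analysis* [6]. It is often computed by Jacobi-type algorithms, which apply one plane rotation at a time. A symmetric matrix whose diagonal cannot be enlarged by a Givens rotation is already diagonal. For higher order tensors, little is known about the quality of the points where such algorithms stop.

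**Notation.** Throughout, $d\ge3$, $n\ge2$, $1\le p\le n$, and $\mathcal A$ is a real symmetric $d$-th order tensor on $\mathbb R^n$. We denote by $\mathcal A[u_1,\dots,u_d]$ its multilinear form, and set $P(u)=\mathcal A[u,\dots,u]$. The norm $\|\cdot\|$ is the Frobenius or Euclidean norm. A *frame* is a point $X=[x_1,\dots,x_p]$ of the Stiefel manifold $\mathrm{St}(p,n)$. The orthogonal projector onto a subspace $V$ is $\Pi_V$. For a symmetric matrix $M$, we write
$$M(u)=u^{\mathsf T}Mu,\qquad M(V)=\operatorname{tr}(M\Pi_V),$$
and denote by $\operatorname{tr}_pM$ the sum of its $p$ largest eigenvalues.

**Problem statement.** The squared distance from $\mathcal A$ to the span of $x_1^{\otimes d},\dots,x_p^{\otimes d}$ is $\|\mathcal A\|^2-f(X)$, where $f(X)=\sum_{j=1}^pP(x_j)^2$. The *best rank-$p$ orthogonal approximation problem* and its nonsymmetric version [5] therefore have the optimal values
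$$\mu_p=\max_{X\in \mathrm{St}(p,n)}f(X),\qquad \nu_p=\max_{U_1,\dots,U_d\in \mathrm{St}(p,n)}\ \sum_{j=1}^p\mathcal A[U_1e_j,\dots,U_de_j]^2 .$$
Clearly $\mu_p\le\nu_p$.

The JLROA algorithm of Li, Usevich and Comon [14] completes $X$ to an orthogonal matrix $Q=[X,Y]$, and rotates a column of $X$ against another column of $Q$ by the best angle. The available planes thus depend on a completion $Y$ which plays no role in $f$. Even if all completions are tried, the algorithm can stop at an arbitrarily small fraction of $\mu_p$ (Example 6.1). This leads to the following question.

> Is this failure due to the choice of planes, or to rotating only one plane at a time? That is, how large can $\mu_p/f(X)$ be if no plane rotation of $\mathbb R^n$ increases $f(X)$?

Following the usage in combinatorial optimization [1], we call the worst such ratio the *locality gap*.

This question does not seem to have been studied. The analyses of Jacobi-type algorithms [9, 11, 12, 14] and of polar decomposition methods [5, 8] concern convergence to stationary points. The closest work is [13], which compares several classes of approximately diagonal 3rd order tensors, and shows that a Jacobi fixed point can be a saddle point. Guarantees on the quality of the approximation are known for nearly orthogonally decomposable tensors [16] and, with dimension-dependent ratios, for the nonsymmetric problem [17]. Banach's theorem [2] states that $\nu_1=\mu_1$. This equality fails for higher ranks [13, 15], and we know of no earlier bound on $\nu_p/\mu_p$ independent of $n$ and $p$.

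**Contribution.** We obtain the following results.

- If no plane rotation improves $X$, then $f(X)\ge\nu_p/(150d^2)$. Moreover, from any starting point, $3p$ best plane rotations reach $1-1/e$ of this bound.
- The locality gap is $\min\{d^2,p\}$ up to absolute constants. For rotations of $k$-dimensional subspaces, it is $\min\{d^2,\max\{1,p/k\}\}$ up to absolute constants.
- The largest possible value of $\nu_p/\mu_p$ in order $d$ lies between $cd$ and $150d^2$, for an absolute constant $c>0$.
- For fixed $d$, the smallest possible value of $\mu_p/\|\mathcal A\|^2$ is of order $p/n^{d-1}$.

**Organization.** Section 2 introduces plane rotations and quadratic majorants. In Section 3, we formulate a Jacobi-type algorithm with free planes and prove the main inequality. Section 4 determines the locality gap. Section 5 contains the two consequences for best approximations. In Section 6, we show that neither coordinate planes nor deflation admit such a guarantee.

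## 2 Geometric properties

### 2.1 Rotations and reflections

Let $x,v$ be orthonormal and $V=\operatorname{span}\{x,v\}$. The rotation of $V$ by the angle $\theta$ is
$$R^{(x,v,\theta)}=I+(\cos\theta-1)\Pi_V+\sin\theta\,J,\qquad J=vx^{\mathsf T}-xv^{\mathsf T}.\tag{2.1}$$
The reflection $H_w=I-2ww^{\mathsf T}$, where $\|w\|=1$, has the same form with $V=\mathbb Rw$, $\theta=\pi$ and $J=0$.

A step of JLROA replaces $X$ by $R^{(x_i,v,\theta)}X$, where $v$ is another column of $Q$. We let $v$ be free, and define the *best gain*
$$\eta(X)=\max\{f(R^{(x_i,v,\theta)}X)-f(X):\ 1\le i\le p,\ v\perp x_i,\ \|v\|=1,\ \theta\in\mathbb R\}\ \ge 0 .$$

**Lemma 2.1.** For every unit vector $w$, we have $f(H_wX)\le f(X)+\eta(X)$.

*Proof.* The product $H_wH_{x_1}$ is a rotation of a plane containing $x_1$. The frames $H_wH_{x_1}X$ and $H_wX$ differ only in the sign of the first column, which does not affect $f$. ∎

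### 2.2 Quadratic majorants

**Definition 2.2.** A symmetric matrix $M$ is a *majorant* of $\mathcal A$ if $P(u)^2\le M(u)$ for all unit vectors $u$.

When $M$ is a multiple of $I$, the next lemma is Banach's theorem. We adapt the classical proof by bisectors; see [3].

**Lemma 2.3.** Let $M$ be a majorant of $\mathcal A$. Then, for all unit vectors $u_1,\dots,u_d$,
$$\mathcal A[u_1,\dots,u_d]^2\le\frac1d\sum_{l=1}^dM(u_l).$$

*Proof.* Let $\Phi(u_1,\dots,u_d)$ be the left side minus the right side. Among the maximizers of $\Phi$, choose one for which $z=\sum_lu_l$ is longest. Since $\Phi$ is invariant under sign changes, $\|z-2u_l\|\le\|z\|$. Thus $\langle z,u_l\rangle\ge1$ for all $l$.

Suppose that two of the vectors differ, say $u_1\ne u_2$. They are not opposite, so $u_1=ca+sb$ and $u_2=ca-sb$, with $a,b$ orthonormal, $c,s>0$ and $c^2+s^2=1$. We have
$$\mathcal A[u_1,u_2,\dots]=c^2\mathcal A[a,a,\dots]-s^2\mathcal A[b,b,\dots],\qquad M(u_1)+M(u_2)=2c^2M(a)+2s^2M(b).$$
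By convexity of the square,
$$\Phi(u_1,u_2,\dots)\le c^2\Phi(a,a,\dots)+s^2\Phi(b,b,\dots).$$
Hence $(a,a,u_3,\dots,u_d)$ is also a maximizer. Its sum $z+2(1-c)a$ is longer than $z$, because $\langle z,a\rangle>0$. This contradiction shows that all $u_l$ are equal, and so $\max\Phi\le0$. ∎

**Proposition 2.4.** Let $M$ be a majorant of $\mathcal A$. Then
$$\nu_p\le\operatorname{tr}_pM\qquad\text{and}\qquad \frac{p}{n^{d-1}}\|\mathcal A\|^2\le\operatorname{tr}_pM .$$

*Proof.* The first inequality follows from Lemma 2.3, since $\operatorname{tr}(U^{\mathsf T}MU)\le\operatorname{tr}_pM$ for $U\in\mathrm{St}(p,n)$.

For the second, let $v_1,\dots,v_n$ be an orthonormal eigenbasis of the slice $S=\mathcal A[\cdot,\cdot,e_{i_3},\dots,e_{i_d}]$. By Lemma 2.3,
$$\|S\|^2=\sum_{j=1}^n\mathcal A[v_j,v_j,e_{i_3},\dots,e_{i_d}]^2\le\frac1d\Big(2\operatorname{tr}M+n\sum_{l=3}^dM_{i_li_l}\Big).$$
Summing over $i_3,\dots,i_d$ gives $\|\mathcal A\|^2\le n^{d-2}\operatorname{tr}M$. Finally, $\operatorname{tr}M\le\frac np\operatorname{tr}_pM$. ∎

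## 3 JLROA-F algorithm and its approximation bound

### 3.1 JLROA-F algorithm

We call the variant of JLROA with free planes the *JLROA-F* algorithm.

> **Algorithm 1** (JLROA-F).
> **Input:** $\mathcal A$, $p$, a number $0<\varepsilon\le1$, and $X_0\in\mathrm{St}(p,n)$.
> **For** $t=1,2,\dots$
> 1. Choose a rotation $R_t$ of a plane containing a column of $X_{t-1}$, such that $f(R_tX_{t-1})-f(X_{t-1})\ge\varepsilon\,\eta(X_{t-1})$.
> 2. Set $X_t=R_tX_{t-1}$.

Our main result is the following theorem, which is proved in Section 3.3.

**Theorem 3.1.** For every $X\in\mathrm{St}(p,n)$, there is a majorant $M$ of $\mathcal A$ such that
$$\mu_p\le\nu_p\le\operatorname{tr}_pM\le150\,d^2\big(f(X)+3p\,\eta(X)\big).$$

**Corollary 3.2.** For any starting point, the iterates of JLROA-F satisfy
$$f(X_t)\ge\big(1-e^{-\varepsilon t/(3p)}\big)\frac{\nu_p}{150d^2}.$$

*Proof.* Let $a=\nu_p/(150d^2)$. Theorem 3.1 gives $\eta(X_{t-1})\ge(a-f(X_{t-1}))/(3p)$. Hence $a-f(X_t)\le(1-\frac{\varepsilon}{3p})(a-f(X_{t-1}))$, and we iterate. ∎

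**Remark 3.3.** (i) For $p=1$, finding the best plane is the best rank-1 approximation problem, which is NP-hard [7]. Corollary 3.2 therefore bounds the number of rotations, and not the running time.

(ii) The constant 150 has not been optimized. Section 4 shows that the factor $d^2$ is optimal.

### 3.2 Some lemmas

A rotation that moves $x_i$ to a better position also disturbs the other columns. The first order part of the resulting loss is described by a matrix of trace zero. The remainder depends on the curvature of $P$ near the columns, which is not known in advance. We show that a bound on the slopes of $P$ controls this curvature, and that this in turn yields a strictly better bound on the slopes.

Fix $X$ and a number $\eta>\eta(X)$. Let $\sigma_j=P(x_j)$ and $g_j=(I-x_jx_j^{\mathsf T})\nabla P(x_j)$. For a parameter $\kappa$, define
$$T=\frac12\sum_{j=1}^p\sigma_j(g_jx_j^{\mathsf T}+x_jg_j^{\mathsf T}),\qquad D=\sum_{j=1}^p\sigma_j^2x_jx_j^{\mathsf T},\qquad \widetilde D=D+2\eta I,\qquad N=2T+\kappa\widetilde D .$$
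Since $g_j\perp x_j$, we have
$$\operatorname{tr}T=0,\qquad T(x_j)=0,\qquad N(x_j)=\kappa(\sigma_j^2+2\eta).\tag{3.1}$$
For a unit vector $v\perp x_j$, define
$$r_{j,v}(\theta)=\frac{P(\cos\theta\,x_j+\sin\theta\,v)-\sigma_j}{2\sin(\theta/2)},\qquad m_j(v)=\max_\theta|r_{j,v}(\theta)| .$$
The numerator is a trigonometric polynomial of degree at most $d$ which vanishes at $0$. Hence $r_{j,v}$ is a trigonometric polynomial in $\theta/2$ of degree at most $2d-1$. Moreover, $|r_{j,v}|$ is $2\pi$-periodic, $r_{j,v}(0)=\langle g_j,v\rangle$, and $m_j(v)$ is continuous in $v$.

Bernstein's inequality [4] states that $\|h'\|_\infty\le k\|h\|_\infty$ for every trigonometric polynomial $h$ of degree at most $k$. A version of it is used for an ascent estimate in [14, Section 4.3]. Here it gives
$$|r_{j,v}'|\le(d-\tfrac12)\,m_j(v),\qquad|r_{j,v}''|\le d^2m_j(v).\tag{3.2}$$

We also note that, if $N\succeq0$ and $x,w$ are unit vectors in a plane $V$, then
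$$(1-|\langle x,w\rangle|)\,N(V)\le N(x)+N(w).\tag{3.3}$$
Indeed, the eigenvalues of $xx^{\mathsf T}+ww^{\mathsf T}$ on $V$ are $1\pm|\langle x,w\rangle|$.

**Definition 3.4.** A number $\kappa\ge34d^2$ is *admissible* if

(a) $N(w)\ge0$ for all unit vectors $w$;

(b) $m_j(v)^2\le N(x_j)+N(v)$ for all $j$ and all unit vectors $v\perp x_j$.

**Lemma 3.5.** Let $\kappa$ be admissible. Let $y\ne x_j$ be a unit vector and $w=(y-x_j)/\|y-x_j\|$. Then the remainder $E_j(y)=P(y)-\sigma_j-\langle g_j,y-x_j\rangle$ satisfies
$$|E_j(y)|\le\tfrac54\,d\,\|y-x_j\|^2\sqrt{N(w)+N(x_j)} .$$

*Proof.* Write $y=\cos\alpha\,x_j+\sin\alpha\,v$, with $0<\alpha\le\pi$ and a unit vector $v\perp x_j$. Put
$$s=\sin\tfrac\alpha2,\quad c=\cos\tfrac\alpha2,\quad r=r_{j,v},\quad m=m_j(v),\quad L=\sqrt{N(w)+N(x_j)}.$$
Then $\|y-x_j\|=2s$ and $w=cv-sx_j$. By (b), (3.3) and the definition of $r$,
$$m\sqrt{1-s}\le L,\qquad E_j(y)=2s\,\big(r(\alpha)-c\,r(0)\big).$$
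We bound $e=|E_j(y)|/(4s^2)$ in three cases.

**Case 1:** $s\le1/3$. By (3.2) and $1-c\le\alpha/2$, we have $|r(\alpha)-c\,r(0)|\le dm\alpha$. Hence
$$e\le dm\,\frac{\arcsin s}{s}\le3\arcsin(\tfrac13)\sqrt{\tfrac32}\;dL\le\tfrac54dL .$$

**Case 2:** $1/3\le s\le1/\sqrt2$. Here $s^2(1-s)\ge2/27$. Thus
$$e\le m/s\le\sqrt{27/2}\,L\le\tfrac{15}4L\le\tfrac54dL.$$

**Case 3:** $s\ge1/\sqrt2$. The point $-y$ corresponds to the angle $\alpha-\pi$, so $|P(y)|=|P(-y)|\le|\sigma_j|+2cm$. Therefore $|E_j(y)|\le2|\sigma_j|+4cm$. We have $cm\le\sqrt{1+s}\,L\le\sqrt2L$, and $|\sigma_j|\le L/\sqrt\kappa$ by (3.1). Since $4s^2\ge2$, we get $e\le(\kappa^{-1/2}+2\sqrt2)L\le\frac54dL$. ∎

**Lemma 3.6.** Let $\kappa$ be admissible. For a subspace $V$ of dimension 1 or 2, put
$$B(V)=T(V)+\tfrac52\,d\sqrt{D(V)\big(2N(V)+\kappa\widetilde D(V)\big)} .$$

(i) We have $\frac43B(V)\le N(V)-\kappa\eta\dim V$.

(ii) If $V$ is a line, then $\eta+4B(V)\ge0$.

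(iii) If $V=\operatorname{span}\{x_i,v\}$ for a unit vector $v\perp x_i$, then there is $\lambda\in\mathbb R$ such that, for all $\theta$,
$$\big(P(\cos\theta\,x_i+\sin\theta\,v)-\sigma_i\big)^2\le\eta+\lambda\sin\theta+4B(V)\sin^2(\theta/2).$$

*Proof.* (i) We omit the argument $V$. For $Z\ge0$, we have $\frac{10}3d\sqrt{DZ}\le\frac16Z+\frac{50}3d^2D$. Taking $Z=2N+\kappa\widetilde D$ and using $\frac43T=\frac23N-\frac23\kappa\widetilde D$, we get
$$\tfrac43B\le N-\tfrac\kappa2\widetilde D+\tfrac{50}3d^2D .$$
The claim follows, since $\widetilde D(V)=D(V)+2\eta\dim V$ and $\kappa/2\ge17d^2$.

(ii) and (iii). Let $R$ be the reflection or rotation associated with $V$, written in the form (2.1). Let $y_j=Rx_j$ and $s=\sin(\theta/2)$. By Lemma 2.1 or the definition of $\eta(X)$, we have $f(RX)\le f(X)+\eta$. Expanding the squares gives
$$\sum_j(P(y_j)-\sigma_j)^2\le\eta-2\sum_j\sigma_j\langle g_j,y_j-x_j\rangle-2\sum_j\sigma_jE_j(y_j).\tag{3.4}$$
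By (2.1), the middle term on the right is
$$-2\sum_j\sigma_j\langle g_j,y_j-x_j\rangle=4s^2T(V)+\lambda\sin\theta,\qquad\lambda=-2\sum_j\sigma_j\langle g_j,Jx_j\rangle .$$

Let $\rho_j=\|\Pi_Vx_j\|$. The vector $y_j-x_j$ lies in $V$ and has squared length $4s^2\rho_j^2$. By (a), $N(w)\le N(V)$ for unit vectors $w\in V$. Moreover,
$$\sum_j\rho_j^2\le\dim V\le2,\qquad\sum_j\rho_j^2\sigma_j^2=D(V),\qquad\sum_j\rho_j^2N(x_j)\le\kappa\widetilde D(V).$$
Lemma 3.5 and the Cauchy–Schwarz inequality now yield
$$2\sum_j|\sigma_jE_j(y_j)|\le10ds^2\sum_j\rho_j^2|\sigma_j|\sqrt{N(V)+N(x_j)}\le10ds^2\sqrt{D(V)\big(2N(V)+\kappa\widetilde D(V)\big)} .$$
Thus the right side of (3.4) is at most $\eta+\lambda\sin\theta+4s^2B(V)$. For a reflection, $\theta=\pi$, and we get (ii). For a rotation, we keep only the term $j=i$ on the left, and get (iii). ∎

**Lemma 3.7.** If $\kappa$ is admissible, then all the inequalities in (a) and (b) are strict.

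*Proof.* By Lemma 3.6(i) and (ii), $N(w)\ge(\kappa-\frac13)\eta>0$ for every unit vector $w$.

For (b), let $V=\operatorname{span}\{x_i,v\}$, $r=r_{i,v}$ and $m=m_i(v)$. With $c=\cos(\theta/2)$ and $s=\sin(\theta/2)$, the right side in Lemma 3.6(iii) equals
$$\eta c^2+2\lambda cs+(\eta+4B(V))s^2.$$
This quadratic form is nonnegative. Hence $b=\sqrt{B(V)+\eta/4}$ is real and $|\lambda|\le2b\sqrt\eta$, so the form is at most $(\sqrt\eta\,|c|+2b|s|)^2$. Put $\delta=2/(5d)$. For $\delta\le\theta\le2\pi-\delta$, it follows that
$$|r(\theta)|\le b+\tfrac12\sqrt\eta\,|\cot(\theta/2)|\le b+\tfrac52d\sqrt\eta .$$

Let $|r(\theta_0)|=m$ with $\theta_0\in[0,2\pi]$, so that $r'(\theta_0)=0$. Choose $\theta\in[\delta,2\pi-\delta]$ with $|\theta-\theta_0|\le\delta$. By (3.2) and Taylor's formula,
$$|r(\theta)|\ge(1-d^2\delta^2/2)\,m=0.92\,m.$$
Therefore
$$m^2\le\frac{(b+\frac52d\sqrt\eta)^2}{0.92^2}\le\frac{\frac98b^2+\frac{225}4d^2\eta}{0.92^2}\le\tfrac43b^2+67d^2\eta .$$
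By Lemma 3.6(i), $\frac43b^2\le N(V)-68d^2\eta+\eta/3$. Hence $m^2<N(V)=N(x_i)+N(v)$. ∎

### 3.3 Proof of Theorem 3.1

**Step 1.** We show that $\kappa=34d^2$ is admissible. Since $\eta>0$ and the $m_j$ are bounded, every sufficiently large $\kappa$ is admissible. The set of admissible values is closed. By Lemma 3.7 and the compactness of the unit spheres, it is also open in $[34d^2,\infty)$. It is therefore the whole interval. From now on, $\kappa=34d^2$.

**Step 2.** We construct the majorant. Let $u$ be a unit vector and $1\le i\le p$. Changing the sign of $u$ affects neither $P(u)^2$ nor $N(u)$, so we may assume that $\langle u,x_i\rangle\ge0$. Let $V$ be a plane containing $u$ and $x_i$. By (b) and (3.3),
$$(P(u)-\sigma_i)^2\le\|u-x_i\|^2N(V)=2(1-\langle u,x_i\rangle)N(V)\le2\big(N(u)+N(x_i)\big).$$
We have $\sigma_i^2\le N(x_i)/\kappa$. Since $\kappa\ge306$, we also have $(\sqrt2+\kappa^{-1/2})^2\le2.2$. Hence
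$$P(u)^2\le2.2\,\big(N(u)+N(x_i)\big).$$
Now average over $i$, and let $\eta$ decrease to $\eta(X)$. With $N_0=2T+\kappa D$, we obtain that
$$M=2.2\,\Big(N_0+\kappa\Big(\frac{f(X)}p+4\eta(X)\Big)I\Big)\tag{3.5}$$
is a majorant. In the same limit, (a) gives $N_0\succeq-2\kappa\eta(X)I$.

**Step 3.** We estimate $\operatorname{tr}_pM$. The quadratic form $N_0$ vanishes on the orthogonal complement of $x_1,\dots,x_p$. Thus it has at most $p$ negative eigenvalues, each at least $-2\kappa\eta(X)$. By (3.1), $\operatorname{tr}N_0=\kappa f(X)$. The sum of its positive eigenvalues is therefore at most $\kappa(f(X)+2p\,\eta(X))$. It follows that
$$\operatorname{tr}_pM\le2.2\,\kappa\,\big(2f(X)+6p\,\eta(X)\big)\le150\,d^2\big(f(X)+3p\,\eta(X)\big).$$
Proposition 2.4 gives the remaining inequality $\nu_p\le\operatorname{tr}_pM$. ∎

**Remark 3.8.** The skew-symmetric part of $\sum_j\sigma_jg_jx_j^{\mathsf T}$ determines the Riemannian gradient computed in [14], and $T$ is its symmetric part. When $\eta(X)=0$, formula (3.5) thus bounds the whole tensor in terms of the $np$ entries $\mathcal A[Qe_i,x_j,\dots,x_j]$ which enter that gradient.

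## 4 The locality gap

Let $2\le k\le n$. We say that $X$ is *$k$-optimal* if $f(RX)\le f(X)$ for every orthogonal matrix $R$ with $\operatorname{rank}(R-I)\le k$. By Lemma 2.1, a frame is 2-optimal exactly when no plane rotation improves it. Let $\Gamma(n,p,d,k)$ be the supremum of $\mu_p/f(X)$ over all $\mathcal A\ne0$ and all $k$-optimal $X$.

**Theorem 4.1.** There is an absolute constant $c>0$ such that, for all $n,p,d,k$,
$$c\,\gamma\le\Gamma(n,p,d,k)\le150\,\gamma,\qquad\text{where }\gamma=\min\{d^2,\max\{1,p/k\}\}.$$

In particular, rotations of subspaces of dimension up to $p/d^2$ improve the worst case of plane rotations by at most a constant factor.

### 4.1 A lemma on Chebyshev polynomials

Suppose that all monomials of a polynomial have degrees in $\{d,d-2,d-4,\dots\}$. Multiplying them by powers of $\|y\|^2$, we see that it agrees on the unit sphere with the form of a symmetric $d$-th order tensor. We specify tensors in this way, using the polynomials $S_\ell$ of degree $\ell-1$ defined by
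$$S_\ell(\cos\alpha)=\frac{\sin\ell\alpha}{\ell\sin\alpha}=\frac1\ell\sum_{a=0}^{\ell-1}\cos((\ell-1-2a)\alpha).\tag{4.1}$$
Each $S_\ell$ has the parity of $\ell-1$, and $S_\ell(1)=1$.

**Lemma 4.2.** If $d\ge8$ and $0\le\alpha\le\pi/2$, then $|S_{d-1}(\cos\alpha)|\le1-\frac1{20}\min\{1,d^2\alpha^2\}$.

*Proof.* Let $\ell=d-1$. If $\ell\alpha\ge\pi$, then $\ell\sin\alpha\ge2$, and the left side is at most $1/2$. Otherwise $S_\ell(\cos\alpha)\ge0$. Using $\cos\beta\le1-2\beta^2/\pi^2$ for $|\beta|\le\pi$ in (4.1), we get
$$S_\ell(\cos\alpha)\le1-\frac{2(\ell^2-1)}{3\pi^2}\alpha^2\le1-\frac{d^2\alpha^2}{20}.\qquad∎$$

### 4.2 Proof of Theorem 4.1

**Step 1: the upper bound.** Let $X$ be $k$-optimal. Then $\eta(X)=0$, so $\mu_p\le150d^2f(X)$ by Theorem 3.1.

Let $k'=\min\{k,p\}$. A product of at most $k'$ reflections maps $x_1,\dots,x_{k'}$ to the $k'$ columns of an optimal frame with the largest values of $P^2$. Such a product $R$ has $\operatorname{rank}(R-I)\le k$. Hence we also have $f(X)\ge(k'/p)\mu_p$.

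**Step 2: a construction.** Since $\Gamma\ge1$, it suffices to prove the lower bound when $\gamma$ exceeds a large absolute constant. Then both $d$ and $p/k$ are large.

Let $q$ be the power of two with $p/2<q\le p$. From a Hadamard matrix, take orthonormal vectors $h_1,\dots,h_q\in\mathbb R^n$ whose first $q$ entries are $\pm q^{-1/2}$, and whose other entries vanish. For a unit vector $y$, put $\tau_l=\langle h_l,y\rangle$, and define
$$P_1(y)=\sum_{j=1}^p\langle e_j,y\rangle^2S_{d-1}(\langle e_j,y\rangle),\qquad P_2(y)=\sum_{l=1}^q\tau_l^{d-4}\big(\tau_l^2-\tfrac1q\big)^2 .$$
Both are at most 1 in absolute value. Set
$$P=P_1+\Lambda P_2,\qquad\Lambda=\sqrt{\gamma/12800}-1,\qquad X=[e_1,\dots,e_p].$$
Note that $0<\Lambda\le d$. We have $P(e_j)=1$ for $j\le p$, so $f(X)=p$. A frame containing $h_1,\dots,h_q$ gives
$$\mu_p\ge q\big(\Lambda(1-1/q)^2-1\big)^2\ge c\,\gamma\,p .$$
It remains to prove that $X$ is $k$-optimal.

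**Step 3: a pointwise bound.** Let $\Delta(y)$ be the distance from $y$ to $\{\pm e_1,\dots,\pm e_p\}$, and let $\psi(y)=\min\{1,d^2\Delta(y)^2\}$. Then $\Delta^2\le2\psi$. Since $\arccos|\langle e_j,y\rangle|\ge\Delta(y)$ for $j\le p$, Lemma 4.2 gives $|P_1(y)|\le1-\psi(y)/20$.

Let $\mathscr K$ be the set of unit vectors with $\max_l|\tau_l|\ge0.9$. We claim that
$$|P_2(y)|\le4\cdot0.9^{\,d-6}\Delta(y)^2\qquad\text{for }y\notin\mathscr K.$$
Indeed, let $z=\pm e_j$ attain $\Delta(y)$. If $j\le q$, then $(\tau_l^2-1/q)^2\le4\langle h_l,y-z\rangle^2$. If $j>q$, then $\tau_l^2=\langle h_l,y-z\rangle^2$. In both cases, we sum over $l$.

As $d$ is large and $\Lambda\le d$, we get $\Lambda|P_2(y)|\le\psi(y)/40$ outside $\mathscr K$. Hence
$$P(y)^2\le1-\psi(y)/40\qquad\text{for }y\notin\mathscr K.\tag{4.2}$$

**Step 4: the cost of entering $\mathscr K$.** Let $R$ be orthogonal with $\operatorname{rank}(R-I)\le k$. For $j\le p$, put $y_j=Re_j$ and $s_j=\|y_j-e_j\|$. Since $\sum_js_j^2\le4k$, the set $\mathscr J=\{j:s_j\ge1/2\}$ has at most $16k$ elements.

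If $j\notin\mathscr J$, then $\Delta(y_j)=s_j$ and $|\langle h_l,y_j\rangle|\le q^{-1/2}+\frac12<0.9$. Thus $\mathscr I=\{i:y_i\in\mathscr K\}$ is contained in $\mathscr J$.

Let $i\in\mathscr I$. Then $y_i$ is at squared distance at most $0.2$ from some $\pm h_l$. Consequently, at least $q/5$ indices $j\le q$ satisfy
$$\langle y_i,e_j\rangle^2\ge\frac1{4q}.\tag{4.3}$$
Since $q/k$ is large, at least $q/10$ of them lie outside $\mathscr J$.

For $j\notin\mathscr J$, let $a_j$ be the number of $i\in\mathscr I$ satisfying (4.3). Then $a_j\le16k$ and $\sum_ja_j\ge|\mathscr I|q/10$. As $y_j\perp y_i$ for $i\in\mathscr I$, Bessel's inequality gives
$$s_j^2\ge\sum_{i\in\mathscr I}\langle y_i,e_j-y_j\rangle^2\ge\frac{a_j}{4q}.$$
Hence $\psi(y_j)\ge a_j\min\{\frac1{16k},\frac{d^2}{4q}\}$, and so $\sum_{j\notin\mathscr J}\psi(y_j)\ge|\mathscr I|\gamma/320$. Using (4.2), and $|P|\le1+\Lambda$ on $\mathscr K$, we conclude that
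$$f(RX)\le p+|\mathscr I|\Big((1+\Lambda)^2-\frac{\gamma}{12800}\Big)=p=f(X).\qquad∎$$

## 5 Consequences for the best approximation

### 5.1 Symmetric and nonsymmetric approximations

**Theorem 5.1.** (i) Every symmetric tensor satisfies $\nu_p\le150d^2\mu_p$.

(ii) There is an absolute constant $c>0$ such that, for every $d\ge3$, some nonzero symmetric tensor with $n=p=10d$ satisfies $\nu_p\ge c\,d\,\mu_p$.

*Proof.* For (i), apply Theorem 3.1 at a maximizer of $f$.

For (ii), let $b=n^{-1/2}(1,\dots,1)^{\mathsf T}$ and $\phi=\arcsin n^{-1/2}$. Write $e_i=\cos\phi\,z_i+\sin\phi\,b$. The $z_i$ are unit vectors orthogonal to $b$. They satisfy $\langle z_i,z_j\rangle=-1/(n-1)$ for $i\ne j$, and $\sum_iz_iz_i^{\mathsf T}\preceq2I$. With $\ell=\lfloor d/2\rfloor$, define
$$K(t)=t^{\,d-2\ell+2}S_\ell(t)^2,\qquad P(y)=\sum_{i=1}^nK(\langle z_i,y\rangle).$$

**Step 1.** We show that $\mu_p$ is bounded by an absolute constant. Let $\alpha(y)$ be the smallest angle between $y$ and the lines $\mathbb Rz_i$. By (4.1),
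$$|P(y)|\le2\min\{1,(\ell\sin\alpha(y))^{-2}\}.$$
Order an orthonormal basis $x_1,\dots,x_n$ so that $\alpha_j=\alpha(x_j)$ is nondecreasing. We claim that $\sin^2\alpha_j\ge j/(32n^2)$ for $j\ge2$.

This is clear if $\alpha_j\ge\pi/4$. Otherwise, the lines nearest to $x_1,\dots,x_j$ are distinct. After relabelling the $z_i$ and changing the signs of the $x_i$, we have $\|x_i-z_i\|\le\sqrt2\sin\alpha_j$ for $i\le j$. The claim then follows from
$$\sqrt2\,j\sin\alpha_j\ge\Big\|\sum_{i\le j}x_i\Big\|-\Big\|\sum_{i\le j}z_i\Big\|=\sqrt j\,\Big(1-\sqrt{1-\tfrac{j-1}{n-1}}\Big)\ge\frac{j^{3/2}}{4n}.$$
Thus $|P(x_j)|\le64(n/\ell)^2/j$ for all $j$. Since $n/\ell\le30$, the sum of squares is bounded.

**Step 2.** We show that $\nu_p\ge n/4$. Fix $i$, let $\mathcal A_i$ be the tensor of the $i$-th term of $P$, and put $u(\theta)=\cos\theta\,z_i+\sin\theta\,b$.

By (4.1), the Fourier coefficients of $K(\cos\theta)$ form a probability distribution on $\{-d,-d+2,\dots,d\}$. Let $\xi_1,\dots,\xi_d$ be exchangeable random signs whose sum has this distribution. Then
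$$\mathcal A_i[u(\theta_1),\dots,u(\theta_d)]=\mathbb E\cos\Big(\sum_l\xi_l\theta_l\Big).$$
Indeed, the right side equals $\operatorname{Re}\mathbb E\prod_l(\cos\theta_l+\mathrm i\,\xi_l\sin\theta_l)$. This is symmetric and multilinear in the $u(\theta_l)$, and agrees with the left side on the diagonal.

Take $\theta_l=(-1)^l\phi$. By exchangeability,
$$\mathbb E\Big(\sum_l(-1)^l\xi_l\Big)^2=d+\mathbb E(\xi_1\xi_2)\Big(\big(\textstyle\sum_l(-1)^l\big)^2-d\Big)\le2d .$$
The value of $\mathcal A_i$ is therefore at least $1-d\phi^2\ge3/4$.

For $j\ne i$, we have $|K(\langle z_j,u(\theta)\rangle)|\le(n-1)^{-2}$ for all $\theta$. By Banach's theorem in $\operatorname{span}\{z_i,b\}$, the other terms contribute at most $1/(n-1)<1/4$ in absolute value. Hence $\mathcal A[u(\theta_1),\dots,u(\theta_d)]\ge1/2$.

Finally, $u(\phi)=e_i$ and $u(-\phi)=H_be_i$. Choosing $U_l=I$ for even $l$ and $U_l=H_b$ for odd $l$ gives $\nu_p\ge n/4$. ∎

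**Remark 5.2.** We do not know the exact order of $\sup\nu_p/\mu_p$ between $d$ and $d^2$.

### 5.2 The best rank-$p$ orthogonal approximation ratio

The standard rank-1 estimate gives $\mu_p\ge\mu_1\ge n^{1-d}\|\mathcal A\|^2$. The next result gains the full factor $p$.

**Theorem 5.3.** Every frame $X$ with $\eta(X)=0$ satisfies $f(X)\ge p\|\mathcal A\|^2/(150d^2n^{d-1})$. Moreover, there is a constant $C_d$ depending only on $d$ such that
$$\frac1{150d^2}\cdot\frac p{n^{d-1}}\le\min_{\mathcal A\ne0}\frac{\mu_p}{\|\mathcal A\|^2}\le C_d\,\frac p{n^{d-1}} .$$

*Proof.* The lower bounds follow from Theorem 3.1 and Proposition 2.4. By Kozhasov and Tonelli-Cueto [10, Theorem 1.2], for every $n\ge2$ there is a nonzero symmetric tensor with $\mu_1\le C_dn^{1-d}\|\mathcal A\|^2$. Since $\mu_p\le p\mu_1$, this gives the upper bound. ∎

## 6 Examples

In this section, we compare free planes with two usual strategies.

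**Example 6.1** (coordinate planes). This example is similar to the pseudo diagonal tensors in [13]. Let $n\ge3$, $p\ge2$, $X=[e_1,\dots,e_p]$, and
$$P(u)=\epsilon\sum_{j\le p}u_j^d+u_1^{d-2}u_2u_3 .$$
The last term vanishes on every coordinate plane. It also vanishes on $\operatorname{span}\{e_i,v\}$ whenever $i\le p$ and $v$ is orthogonal to the columns of $X$. So, for every completion of $X$, no step of JLROA increases $f(X)=p\epsilon^2$. As $\epsilon\to0$, the ratio $\mu_p/f(X)$ tends to infinity.

**Example 6.2** (deflation). Orthogonal deflation chooses $x_j$ to maximize $P^2$ among the unit vectors orthogonal to $x_1,\dots,x_{j-1}$. Like JLROA-F, it searches globally over a unit vector at each step. Deflation is known to be suboptimal in general [15]. We show that its loss is unbounded already for $d=3$.

Let $p\ge4$ be a power of two and $n=2p$. Let $h_1,\dots,h_p$ be an orthonormal basis of $\mathbb R^p$ with entries $\pm p^{-1/2}$. Define $c_l\in\mathbb R^p$ by $(c_l)_j=\sqrt p\,(h_l)_j/j$. For $(a,b)\in\mathbb R^p\times\mathbb R^p$, let
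$$P(a,b)=\sum_{j=1}^pj^{-1/2}a_j^3+\frac12\sum_{l=1}^p\langle c_l,a\rangle b_l^2 .$$
If $a_1=\dots=a_{j-1}=0$, then $|\langle c_l,a\rangle|\le\sqrt{2/j}\,\|a\|$. On the unit sphere, this gives
$$|P(a,b)|\le j^{-1/2}\|a\|\big(\|a\|^2+\|b\|^2/\sqrt2\big)\le j^{-1/2},$$
and $|P|=j^{-1/2}$ holds only at $\pm(e_j,0)$. Deflation therefore returns the value $L_p=\sum_{j\le p}1/j$.

On the other hand, the vectors $w_l=(h_l,e_l)/\sqrt2$ are orthonormal, and
$$P(w_l)\ge\frac1{2\sqrt2}\Big(\frac{L_p}{2\sqrt p}-\frac2p\Big).$$
Hence $\mu_p\ge(L_p-4/\sqrt p)^2/32$. Deflation thus loses a factor at least of order $\log p$. By Corollary 3.2, $p$ steps of JLROA-F with $\varepsilon=1$ lose only an absolute constant.
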